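# Disagreement and Cooperation in Nonstochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a communication network in which every agent plays its own nonstochastic bandit problem with $K$ actions and horizon $T$. The problems are linked only through their cumulative losses, which differ between agents $u$ and $v$ by at most $\Delta(u,v)$. Here $\Delta$ is any metric that also bounds the communication delay. The losses of any single round may be unrelated. For every network, agent $v$ and horizon, we show that the minimax regret of $v$ is, up to a factor polylogarithmic in $KT$, the smaller of $T$ and
$$\min_{r\ge0}\Big\{r+\sqrt{\big(1+K/|B(v,r)|\big)T}\Big\},$$
where $B(v,r)$ is the $\Delta$-ball of radius $r$ around $v$. One algorithm attains this for all agents at once. Disagreement and delay therefore have an additive cost, and do not multiply $\sqrt T$. The algorithm also tolerates a dishonest third in each group of cooperating agents. Its main component is a single-agent result: a bandit learner who sees the cumulative losses up to an adversarial error $\delta$ can achieve regret $\widetilde O(\delta+\sqrt T)$ on every time interval, without knowing $\delta$.

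## 1. Introduction

Learners that share a network rarely share an environment. Two ad servers may see the same demand several hours apart, or serve audiences whose reactions differ from one auction to the next but even out over a week. Such servers agree on which reserve prices are good in the long run. Yet what one of them observes in a given round says little about the other's losses in that round. We ask how much they can gain by cooperating.

Cesa-Bianchi, Gentile, Mansour and Minora (2016) studied $N$ agents on a graph $G$, with one round of delay per edge, when all agents face the same loss vectors. Their algorithm Exp3-Coop has average regret of order $\sqrt{(d+1+\frac KN\alpha_{\le d})T\ln K}$, where $d$ is a delay parameter and $\alpha_{\le d}$ is the independence number of the $d$-th power of $G$. They asked for individual guarantees and for lower bounds. They also suggested that agent-specific losses and dishonest agents explain the worse dependence on $T$ in the earlier work of Awerbuch and Kleinberg (2008).

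We replace the common loss vectors by a much weaker assumption. The *discrepancy* of two agents is the largest difference, over all actions and times, between their *cumulative* losses. Shifting a loss sequence by $s$ rounds creates discrepancy at most $s$, and adding independent noise creates discrepancy $\widetilde O(\sqrt T)$. Two agents with discrepancy $1$ can have opposite losses in every round.

Our main result, Theorem 5, determines up to logarithmic factors each agent's minimax regret when discrepancies and delays are bounded by an arbitrary metric. For example, if all discrepancies are at most $\delta$, then every agent $v$ can achieve regret
$$\widetilde O\Big(\delta+d+\sqrt{\big(1+K/|N_{\le d}(v)|\big)T}\Big)\qquad\text{for all }d\text{ simultaneously},\tag{1}$$
where $N_{\le d}(v)$ is the set of agents within $d$ hops of $v$. Hence $K$ agents reach the full-information rate $\widetilde O(\sqrt T)$ even when their delays and their adversarial disagreement are both as large as $\sqrt T$. For identical losses, (1) replaces the $\sqrt{dT}$ term of Exp3-Coop by $d$.

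The natural approaches fall short of this by a power of $T$. Holding each action for a block of rounds, so that the agents' block losses nearly agree, leads to regret $\delta^{1/3}T^{2/3}$. Running exponential weights on the data of the other agents leads to $\sqrt{\delta T}$, even when those data are complete. No use of those data alone does better. Indeed, the agent's own sequence may be $\delta$ rounds ahead of everybody else's, and then the lower bound of Weinberger and Ordentlich (2002) for delayed feedback applies. At $\delta=\sqrt T$ this barrier is $T^{3/4}$. To pass it, the agent must correct the network's information about $K$ actions with its one observation per round, without paying for $K$.

Our algorithm Ladder does this by treating the network's information as a leaderboard that only *proposes* actions. Each proposal becomes a token in an urn. Tokens die and reproduce according to the agent's own losses, and a token's expected growth is proportional to the advantage of its action over a baseline strategy. There are few proposals, so misleading ones cost little. We show that the urn overflows whenever the baseline has large regret, and that overflows certify a gain over the baseline. Stacking polylogarithmically many urns reduces the regret to $\widetilde O(\delta+\sqrt T)$.

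A second obstacle is that the agents cannot afford to keep the leaderboard accurate for bad actions. They therefore sample an action less as it falls behind, and restart when a neglected action recovers. Since Ladder competes on every interval, it profits from the recovery, and this profit pays for the restart.

## 2. Additional Related Work

For common losses, Bar-On and Mansour (2019) proved the individual bound $\widetilde O(\sqrt{(1+K/|N_{\le1}(v)|)T})$ by organizing agents around centers, and Ito et al. (2020) treated linear bandits. Yi and Vojnović (2023a) gave further upper and lower bounds. Their lower bounds concern agents that receive only their neighbors' observations, and their delay term comes from comparison with a learner whose feedback is all delayed. In our model observations are forwarded, and an agent sees its own loss at once.

Awerbuch and Kleinberg (2008) allow agent-specific losses, but require equal expectations within a coalition in every round. They tolerate a dishonest majority, which we do not. Yi and Vojnović (2023b) and Qiu, Zhang and Cesa-Bianchi (2026) allow arbitrary agent-specific losses, but measure regret on the network-average loss. For that objective the latter paper shows that the communication cost does multiply $\sqrt T$. Wang et al. (2021) study stochastic bandits whose means are close across agents.

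The closest result to our single-agent theorem is due to Bar-On and Mansour (2024). It gives regret $O(\sqrt{(1+\delta)T\ln K})$ for exponential weights run on $\delta$-accurate cumulative losses. We know of no earlier nonstochastic bound that is additive in this error.

Several of our tools have precedents. Sampling experts into a small pool and then bootstrapping a weak guarantee appears in memory-bounded learning (Peng and Zhang, 2023; Peng and Rubinstein, 2023). Linear-fractional bounds for branching processes in varying environments go back to Agresti (1975). Dyadic intervals are standard for interval regret (Daniely, Gonen and Shalev-Shwartz, 2015). Resampling discarded actions and exploiting negative regret come from best-of-both-worlds algorithms (Bubeck and Slivkins, 2012; Auer and Chiang, 2016). We choose centers by the greedy rule of Mettu and Plaxton (2003), and our lower bound builds on Auer et al. (2002).

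## 3. Preliminaries: A Single Agent with a Leaderboard

Throughout, $K,T\ge2$ are known, $A=\{1,\dots,K\}$, and
$$\lambda=\lceil\log_2(8KT)\rceil .$$
The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides powers of $\lambda$. All proofs are in the appendices.

Consider one agent with losses $\ell_1,\dots,\ell_T\in[0,1]^K$, and let $L_t(i)=\sum_{s<t}\ell_s(i)$. A *$\delta$-accurate leaderboard* consists of nonempty sets $A\supseteq A_1\supseteq A_2\supseteq\cdots$ and scores $S_t$ such that
$$|S_t(i)-L_t(i)|\le\delta\qquad\text{for all }t\text{ and all }i\in A_t .$$
The losses and the leaderboard are fixed in advance. In round $t$ the agent sees $(A_t,S_t)$, plays $I_t\in A$, and observes $\ell_t(I_t)$. An action is *listed on* an interval $\mathcal I$ of rounds if it belongs to $A_t$ for all $t\in\mathcal I$.

The *dyadic intervals* are the sets $\{k2^h+1,\dots,(k+1)2^h\}$ with $k\ge0$ and $0\le h<\lambda$. The *proposal distribution* $\nu_t$ is sampled as follows. Choose uniformly one of the $\lambda$ dyadic intervals containing $t$, and let $s$ be its first round. Rank the actions of $A_t$ by increasing $S_t(i)-S_s(i)$, breaking ties by index. Then choose rank $k$ with probability proportional to $1/k$.

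Set
$$n=\lceil10\lambda\sqrt T\rceil,\quad \eta=\frac1{2n},\quad \beta=\frac n{2T},\quad \varepsilon=\frac1{80\lambda^3},\quad J=\frac\lambda\varepsilon,\quad \rho_j=\varepsilon(1-\varepsilon)^{J-j}\ \ (j\ge1).$$
We assume $n\le T$. Otherwise the bound of Theorem 3 exceeds $T$, and the agent may play arbitrarily.

> **The Ladder Algorithm**
>
> Each level $j=1,\dots,J$ has an urn, initially empty, of tokens labeled by actions. Let $U_t^j$ be its content at the start of round $t$. Let $p^0_t$ be uniform on $A$, and let
> $$p_t^j(i)=(1-\eta|U_t^j|)\,p_t^{j-1}(i)+\eta\cdot\#\{\text{tokens of }U_t^j\text{ labeled }i\}.$$
> In round $t$, *call* level $j\in\{1,\dots,J\}$ with probability $\rho_j$. With the remaining probability $(1-\varepsilon)^J$, play from $p_t^0$. The called level does the following, using coins of its own.
>
> 1. It performs exactly one of these moves:
>    - for each token, with probability $\eta$: play the token's label, and remove the token with probability $\ell_t(I_t)$;
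>    - for each token, with probability $\eta$: play from $p_t^{j-1}$, and duplicate the token with probability $\ell_t(I_t)$;
>    - with the remaining probability: play from $p_t^{j-1}$.
> 2. With probability $\beta$, it adds a token whose label is drawn from $\nu_t$.
> 3. If its urn now holds at least $n$ tokens, the urn *overflows* and is emptied.

Since $|U_t^j|<n$, Step 1 is well defined. When level $j$ is called, its action has law $p_t^j$.

The first lemma says that a level never loses much to the level below, and gains when its urn overflows repeatedly.

**Lemma 1.** *With probability at least $1-1/(2T)$, the following holds for all levels $j\ge1$ and all intervals $\mathcal I$. If urn $j$ overflows $z\ge0$ times during $\mathcal I$, then*
$$\rho_j\sum_{t\in\mathcal I}\langle p_t^{j-1}-p_t^j,\ell_t\rangle\ge(z-2)n .$$

The second lemma is the core of the analysis. It says that regret at one level forces overflows at the next.

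**Lemma 2.** *With probability at least $1-1/(2T)$, the following holds for all levels $j\ge 1$ with $\rho_j\delta\le\lambda n$, all intervals $\mathcal I$, and all actions $i$ listed on $\mathcal I$. If*
$$\rho_j\sum_{t\in\mathcal I}\big(\langle p_t^{j-1},\ell_t\rangle-\ell_t(i)\big)\ge73\lambda^3n,$$
*then urn $j$ overflows at least three times during $\mathcal I$.*

**Theorem 3.** *Given a $\delta$-accurate leaderboard, Ladder satisfies, for every interval $\mathcal I$ and every action $i$ listed on $\mathcal I$,*
$$\mathbb E\sum_{t\in\mathcal I}\big(\ell_t(I_t)-\ell_t(i)\big)\le F(\delta):=240\lambda^2\delta+10^5\lambda^8\sqrt T .$$

Ladder does not use $\delta$. The theorem also covers games that stop before round $T$, since these can be padded with zero losses.

**Remark.** Both terms are needed. The term $\sqrt T$ is unavoidable even with full information. For an integer $\delta\le\min\{T,K/2\}$, give one random action loss $0$ in the first $\delta$ rounds, set all other losses to $1$, and show the scores $S_t(i)=t-1$. Every learner then has expected regret at least $\delta/2$.

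## 4. The Cooperative Setting with Agent-Specific Losses

The agents are the $N$ vertices of a connected undirected graph $G$ with vertex set $V$. An oblivious adversary fixes losses $\ell_t(i,v)\in[0,1]$. In round $t$, agent $v$ plays $I_t(v)$ and observes $\ell_t(I_t(v),v)$. Messages are forwarded through the graph, so that a message sent by $u$ at the end of round $t$ reaches $v$ by the end of round $t+\mathrm{dist}_G(u,v)$. The individual regret and the discrepancy are
$$R_T(v)=\mathbb E\sum_{t=1}^T\ell_t(I_t(v),v)-\min_{i}\sum_{t=1}^T\ell_t(i,v),\qquad \mathrm{disc}(u,v)=\max_{i,\,t}\Big|\sum_{s\le t}\big(\ell_s(i,u)-\ell_s(i,v)\big)\Big| .$$

In this section some agents may be *dishonest*. They are chosen before a short public random string is drawn. Their messages may depend arbitrarily on all loss sequences, on that string, and on all messages sent so far. They do not see the private coins or unreported actions of honest agents. They also cannot tamper with the network, which delivers the same copy of each message to everyone, with its true sender and sending round.

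### 4.1 The Ladder-Coop algorithm

The algorithm has four parameters: a *committee* $C$ of $M$ agents, an integer delay $d$, a discrepancy bound $\delta$, and a rate $\mu\in(0,1]$. Its *participants* are the members of $C$ and possibly some *listeners*, who make no reports. Every participant must be within $d$ hops of every member. A participant is idle in each round with probability $1-\mu$. Rates $\mu<1$ are needed only in Section 5.

Let $\kappa=18\lambda+1$ and $m=\kappa\lceil K/M\rceil$. Number the members modulo $M$, and draw independent uniform public shifts $z_1,\dots,z_\kappa$ modulo $M$. The *panel* of action $i$ has $\kappa$ seats, held by members $i+z_1,\dots,i+z_\kappa$, possibly with repetitions. Each member sits on the panels of at most $m$ actions. It writes each of them in one of its $m$ *slots* and leaves the other slots empty. A listener has $m$ empty slots.

Let $\theta=1/(32\lambda^2)$. For $k=1,\dots,\lambda$ choose $\pi_k$ proportional to $2^{-k}$, with $(1+\theta)\sum_k\pi_k=\mu$. Finally, set
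$$\gamma=\mu(d+2\delta)+\frac{12\sqrt{\lambda mT}}\theta,\qquad X=64\lambda F(2\gamma),\qquad x_k=\frac X{\pi_k}.$$
Note that $x_{k+1}=2x_k$, that $x_1\ge X\ge32\gamma$, and that $x_\lambda\ge T$.

> **The Ladder-Coop Algorithm**
>
> Time is divided into epochs. Each action has a *class* in $\{1,\dots,\lambda\}$, and $A_t^k$ is the set of actions of class at most $k$ in round $t$. In the first round $a$ of an epoch, all classes are $1$, all scores $S_a^k(i)$ are $0$, and each participant starts $\lambda$ fresh copies of Ladder.
>
> **Update, at the start of round $t>a$.** Let $k(i)$ be the class of $i$ in round $t-1$.
>
> 1. For each $i$, each $k\ge k(i)$, and each seat of the panel of $i$, add up the losses that the seat's holder reported for $(k,i)$ in rounds $a,\dots,t-d-1$, and multiply by $m/(\theta\pi_k)$. Let $S_t^k(i)$ be the median of these $\kappa$ numbers.
> 2. Let $g_t(i)=S_t^{k(i)}(i)-\min_{i':\,k(i')=1}S_t^1(i')$.
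> 3. If some $i$ has $k(i)\ge2$ and $g_t(i)\le x_{k(i)}/4$, then $i$ has *recovered*, and round $t$ starts a new epoch. Otherwise, every $i$ with $k(i)<\lambda$ and $g_t(i)>x_{k(i)}$ moves to class $k(i)+1$.
>
> **Play.** Each participant independently chooses at most one of the following $2\lambda$ moves, and is idle if it chooses none.
>
> - *Follow$(k)$*, with probability $\pi_k$. Run one round of the $k$-th copy of Ladder, showing it the leaderboard $(A_t^k,\pi_kS_t^k)$.
> - *Explore$(k)$*, with probability $\theta\pi_k$. Draw a slot uniformly. If it holds an action $i\in A_t^k$, play $i$ and report the observed loss for $(k,i)$. Otherwise play uniformly from $A_t^k$.

All honest participants compute the same epochs, classes and scores. Class $1$ is never empty, because its best-scoring action has $g_t=0$. Reports contain no probability vectors and do not depend on the coins of Ladder.

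Let $f_t(v)$ be the law of the action of $v$ in round $t$, given the past and given that $v$ is not idle.

**Theorem 4.** *Suppose that at most $M/3$ members are dishonest. Let $v$ be an honest participant with $\mathrm{disc}(u,v)\le\delta$ for every honest member $u$. Then*
$$\mathbb E\sum_{t=1}^T\langle f_t(v),\ell_t(\cdot,v)\rangle-\min_i\sum_{t=1}^T\ell_t(i,v)=O\Big(\lambda^3(d+\delta)+\frac{\lambda^9}\mu\sqrt{(1+K/M)T}\Big).$$
*For $\mu=1$ the left-hand side is $R_T(v)$.*

**Remark.** Take $C=V$, $\mu=1$, and $d$ equal to the diameter of $G$. If the honest agents have pairwise discrepancy at most $\delta$, each of them has regret $\widetilde O(\delta+d+\sqrt{(1+K/N)T})$, wherever the dishonest third is located. So agent-specific losses and a dishonest minority together leave the square-root rate intact.

## 5. Extensions: Individual Discrepancies and the Minimax Regret

We now let the discrepancy vary across the network, and assume that all agents are honest. Let $\Delta$ be a metric on $V$ with $\Delta\ge\mathrm{dist}_G$. The losses are *$\Delta$-compatible* if $\mathrm{disc}(u,v)\le\Delta(u,v)$ for all $u,v$. Define $B(v,r)=\{u:\Delta(u,v)\le r\}$ and
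$$\Phi(v)=\min_{r\ge0}\Big\{r+\sqrt{\big(1+K/|B(v,r)|\big)T}\Big\}.$$
The following is our main result.

**Theorem 5.** *Fix any $G$, $\Delta$, $K$ and $T$, all known to the agents.*

1. *There is an algorithm such that, for all $\Delta$-compatible losses and every agent $v$,*
$$R_T(v)=O\big(\lambda^{10}\min\{T,\Phi(v)\}\big).$$
2. *For every algorithm and every agent $v$, there are $\Delta$-compatible losses with*
$$R_T(v)\ge\tfrac1{120}\min\{T,\Phi(v)\}.$$
*This holds even with instantaneous communication and shared randomness.*

Since one algorithm serves all agents, there is no trade-off among their regrets beyond logarithmic factors.

**Corollary 6.** *If all discrepancies are at most $\delta$, then all agents can achieve (1) simultaneously. Their average regret is then $\widetilde O\big(\delta+d+\sqrt{(1+\frac KN\alpha_{\le d})T}\big)$ for every $d$.*

For $\delta=0$, this gives, up to logarithms and with a different algorithm, the individual bound conjectured by Cesa-Bianchi et al. (2016), with $d$ in place of $\sqrt{dT}$.

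The next case describes an environment that varies gradually across the network.

**Corollary 7.** *Suppose that adjacent agents have discrepancy at most $\delta$, where $1\le\delta\le\sqrt{KT}$. On every connected graph, all agents can achieve regret*
$$\widetilde O\Big(\min\big\{T,\ \sqrt{(1+K/N)T}+(\delta KT)^{1/3}\big\}\Big).$$
*On a path, this is the minimax regret of every agent, up to logarithmic factors.*

For $N\ge K$ and $\delta=1$, which includes identical losses, the rate $\sqrt T+(KT)^{1/3}$ improves on the rate $K^{1/4}\sqrt T$ of Exp3-Coop throughout the range $T\gg\sqrt K$ in which the latter is nontrivial.

## 6. Conclusions and Open Problems

Nonstochastic bandit agents need to agree only on cumulative losses in order to pool their exploration. Each agent should draw on a ball whose radius is about its target regret, and the resulting bound is optimal up to logarithms on every network. Some questions remain.

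1. The powers of $\lambda$ and the constants are large, so our improvements concern polynomial rates. What are the right logarithmic factors?
2. Ladder adapts to $\delta$, but Ladder-Coop needs an upper bound on it. Does Theorem 4 hold without this knowledge?
3. Does the cost of discrepancy remain additive when most agents are dishonest, or when they can tamper with forwarded messages?

## Appendix A. Proofs from Section 3

Our union bounds use $\lambda\ge5$, $8KT\le e^\lambda$ and $J=80\lambda^4\le e^{3\lambda}$. We write $\mathbb E_t$ for expectation given everything before round $t$. We use the Azuma–Hoeffding inequality in the following form. If each adapted variable $Y_t$ lies, given the past, in a range of length $c$, then for a fixed interval $\mathcal I$,
$$\mathbb P\Big(\Big|\sum_{t\in\mathcal I}(Y_t-\mathbb E_tY_t)\Big|>x\Big)\le2\exp\Big(-\frac{2x^2}{c^2T}\Big).\tag{2}$$
For $x=n/2$ and $c\le3$, the right-hand side is at most $2e^{-27\lambda}$.

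### Proof of Lemma 1

Let $Y_t\in[-1,2]$ be the change in the size of urn $j$ caused by Steps 1 and 2 of round $t$. When level $j$ is called, a token labeled $i$ is removed with probability $\eta\ell_t(i)$ and duplicated with probability $\eta\langle p_t^{j-1},\ell_t\rangle$. By the definition of $p_t^j$,
$$\mathbb E_tY_t=\rho_j\big(\langle p_t^{j-1}-p_t^j,\ell_t\rangle+\beta\big).$$
The urn enters $\mathcal I$ with fewer than $n$ tokens, and each overflow removes at least $n$. Hence $\sum_{\mathcal I}Y_t\ge(z-1)n$.

By (2), we have $\sum_{\mathcal I}\mathbb E_tY_t\ge\sum_{\mathcal I}Y_t-n/2$ for all $j$ and $\mathcal I$, except with probability $2JT^2e^{-27\lambda}\le1/(2T)$. Since $\rho_j\beta T\le n/2$, the lemma follows. ∎

### Proof of Lemma 2

Fix a level $j$ with $\rho\delta\le\lambda n$, where $\rho=\rho_j$. Let $\chi_t$ indicate that level $j$ is called in round $t$, and let
$$r_t(i)=\langle p_t^{j-1},\ell_t\rangle-\ell_t(i)\in[-1,1].$$
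By (2), except with probability $2KT^2e^{-27\lambda}$,
$$\Big|\sum_{t\in\mathcal I}(\chi_t-\rho)r_t(i)\Big|\le n/2\qquad\text{for all }\mathcal I\text{ and }i.\tag{3}$$

Condition on the whole sequence of calls and on the coins of the levels below $j$. Those levels are not influenced by level $j$. So all $\chi_t$ and $r_t(i)$ are now deterministic, while the coins of level $j$ keep their law. Suppose that (3) holds.

**Claim.** *Let $D\subseteq\{1,\dots,T\}$ be dyadic, and suppose that $\sum_{t\in D}\chi_tr_t(i)\ge12\lambda^2n$ for some $i$ listed on $D$. Then the conditional probability that urn $j$ does not overflow during $D$ is at most $e^{1-12\lambda}$.*

We first deduce the lemma. There are at most $2T$ such dyadic intervals. So, except with probability
$$J\big(2KT^2e^{-27\lambda}+2Te^{1-12\lambda}\big)\le1/(2T),$$
every level under consideration satisfies (3) and overflows in each $D$ that meets the hypothesis of the Claim.

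Now take $\mathcal I$ and $i$ as in the lemma. By (3), $\sum_{\mathcal I}\chi_tr_t(i)\ge72\lambda^3n+2$. Each term is at most $1$, so $\mathcal I$ splits into three consecutive intervals whose sums are each at least $24\lambda^3n$. Each of these is a disjoint union of at most $2\lambda$ dyadic intervals, one of which has sum at least $12\lambda^2n$. This gives three overflows. It remains to prove the Claim.

*Step 1: many actions gain while they are highly ranked.* Let $s$ be the first round of $D$, let $w=6\lambda n$, and let $Q_t(i)=\sum_{s\le t'<t}\chi_{t'}r_{t'}(i)$. Ranks refer to the ordering of $A_t$ by $S_t-S_s$. If $t\in D$ and $i'$ is ranked no later than $i$, then (3) and the accuracy of the leaderboard give
$$Q_t(i')\ge Q_t(i)-4\rho\delta-n\ge Q_t(i)-w.\tag{4}$$

Put $a_0=K$ and, for $k=1,\dots,\lambda$,
$$a_k=\max_{t\in D}\big|\{i\in A_t:Q_{t+1}(i)\ge2kw\}\big| .$$
The hypothesis gives $a_\lambda\ge1$. Since $2^\lambda>K$, some $k<\lambda$ has $a_{k+1}\ge a_k/2$. Fix this $k$, together with a round $\tau\in D$ and a set $W\subseteq A_\tau$ of $a_{k+1}$ actions satisfying $Q_{\tau+1}(i)\ge(2k+2)w$.

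For $i\in W$, let $s_i$ be the last $t\in[s,\tau]$ with $Q_t(i)<(2k+1)w$. It exists because $Q_s=0$. Then
$$\sum_{s_i<t\le\tau}\chi_tr_t(i)\ge w-1.\tag{5}$$
Let $s_i<t\le\tau$. By (4), every action ranked no later than $i$ has $Q_t\ge2kw$. It also belongs to $A_{t-1}$, and $t-1\in D$. So the rank of $i$ is at most $a_k$. Since $1+\frac12+\dots+\frac1K\le\lambda$, we obtain
$$\nu_t(i)\ge\frac1{\lambda^2a_k}\qquad(i\in W,\ s_i<t\le\tau).\tag{6}$$

*Step 2: a supermartingale.* For every $i\in A$, define deterministic numbers backwards from $y_{\tau+1}(i)=1/n$ by
$$y_t(i)=y_{t+1}(i)\,\frac{1+\eta\chi_tr_t(i)}{1+3\eta\chi_ty_{t+1}(i)}.\tag{7}$$
By induction $0<y_t(i)\le1$, because $y(1+\eta)/(1+3\eta y)\le1$ for $0<y\le1$. Let $Z_t=0$ if urn $j$ overflows in one of the rounds $s,\dots,t-1$. Otherwise let
$$Z_t=\exp\Big(-\sum_{i\in U_t^j}y_t(i)\Big),$$
where the sum runs over the labels of the tokens, with multiplicity. We show that, for $s\le t\le\tau$,
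$$\mathbb E_tZ_{t+1}\le Z_t\exp\Big(-\frac\beta2\chi_t\langle\nu_t,y_{t+1}\rangle\Big).\tag{8}$$

This is clear if $\chi_t=0$ or $Z_t=0$. Otherwise, consider the quantity $\exp(-\sum y_{t+1}(i))$, with the sum taken over the current tokens. Step 1 of Ladder multiplies it in expectation by $1+\sum_{i\in U_t^j}h(i)\le\exp\big(\sum_{i\in U_t^j}h(i)\big)$, where, writing $y=y_{t+1}(i)$,
$$h(i)=\eta\ell_t(i)(e^y-1)+\eta\langle p_t^{j-1},\ell_t\rangle(e^{-y}-1)\le-\eta r_t(i)y+\tfrac32\eta y^2 .$$
Here we used $e^y-1\le y+y^2$ and $e^{-y}-1\le-y+y^2/2$ on $[0,1]$. Since $\eta\le1/5$, (7) gives
$$y(1+\eta r_t(i))-y_t(i)=3\eta y^2\,\frac{1+\eta r_t(i)}{1+3\eta y}\ge\tfrac32\eta y^2 .$$
Thus $y_{t+1}(i)-h(i)\ge y_t(i)$, and the expectation after Step 1 is at most $Z_t$. Step 2 of Ladder contributes the independent factor
$$1-\beta\sum_i\nu_t(i)\big(1-e^{-y_{t+1}(i)}\big)\le\exp\Big(-\frac\beta2\langle\nu_t,y_{t+1}\rangle\Big).$$
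An overflow only sets $Z_{t+1}$ to $0$. This proves (8).

We have $Z_s\le1$. If there is no overflow during $D$, then $Z_{\tau+1}\ge1/e$, because the urn holds fewer than $n$ tokens. Iterating (8) therefore gives
$$\mathbb P(\text{no overflow during }D)\le\exp\Big(1-\frac\beta2\sum_{t=s}^\tau\chi_t\langle\nu_t,y_{t+1}\rangle\Big).\tag{9}$$

*Step 3: the exponent is large.* Taking logarithms in (7),
$$\ln y_t(i)-\ln y_{t+1}(i)\ge\chi_t\big(\eta r_t(i)-\eta^2-3\eta y_{t+1}(i)\big).$$
For $i\in W$, sum this over $s_i<t\le\tau$. The left-hand side telescopes to at most $\ln n\le\lambda$. By (5) and $\eta T\le n$,
$$3\sum_{s_i<t\le\tau}\chi_ty_{t+1}(i)\ge w-1-\eta T-2\lambda n\ge3\lambda n .$$
Together with (6), this yields
$$\frac\beta2\sum_{t=s}^\tau\chi_t\langle\nu_t,y_{t+1}\rangle\ge\frac n{4T}\cdot\frac{a_{k+1}}{\lambda^2a_k}\cdot\lambda n\ge\frac{n^2}{8\lambda T}\ge12\lambda .$$
The Claim follows from (9). ∎

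### Proof of Theorem 3

Work on the event that both lemmas hold. Its complement contributes at most $1$ to the expected regret. Let $\mathcal R_j$ be the maximum of $\sum_{t\in\mathcal I}(\langle p_t^j,\ell_t\rangle-\ell_t(i))$ over all intervals $\mathcal I$ and all actions $i$ listed on $\mathcal I$. Let $H=n/\varepsilon=80\lambda^3n$. Since $\rho_j$ increases with $j$, the levels with $\rho_j\delta\le\lambda n$ are $1,\dots,j^*$ for some $0\le j^*\le J$.

We show by induction that $\mathcal R_j\le H/\rho_{j+1}$ for $0\le j\le j^*$. For $j=0$ this holds because $\rho_1\le(1-\varepsilon)^J\le1/T$. For $1\le j\le j^*$, fix $\mathcal I$ and $i$, and consider $\rho_j$ times the regret of level $j-1$ on this pair. It is at most $H$ by induction.

- If it is at least $73\lambda^3n$, then Lemmas 2 and 1 show that passing to level $j$ lowers it by at least $n$.
- Otherwise, Lemma 1 shows that passing to level $j$ leaves it below $73\lambda^3n+2n\le H-n$.

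So $\rho_j\mathcal R_j\le H-n=(1-\varepsilon)H$, which completes the induction.

If $j^*<J$, then $\rho_{j^*+1}>\lambda n/\delta$. For $j>j^*$, Lemma 1 then gives
$$\mathcal R_j\le\frac H{\rho_{j^*+1}}+\sum_{l=j^*+1}^j\frac{2n}{\rho_l}\le\frac{3H}{\rho_{j^*+1}}\le240\lambda^2\delta .$$

Given the past, $I_t$ has law $\sum_{j=1}^J\rho_jp_t^j+(1-\varepsilon)^Jp_t^0$, and the last weight is at most $1/T$. The expected regret is therefore at most $JH+240\lambda^2\delta+2$. Finally, $JH+2=6400\lambda^7n+2\le10^5\lambda^8\sqrt T$. ∎

## Appendix B. Proofs from Section 4

### Proof of Theorem 4

Write $\ell_t=\ell_t(\cdot,v)$ and $F=F(2\gamma)$, and note that $F\ge\gamma\ge\lambda\sqrt T$. Let $Y$ be the total loss of $v$ in the rounds in which it is not idle, so that $\mathbb EY=\mu\,\mathbb E\sum_t\langle f_t(v),\ell_t\rangle$. We prove
$$\mathbb EY\le\mu\min_i\sum_{t=1}^T\ell_t(i)+X/8+1.\tag{10}$$
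The theorem follows on dividing by $\mu$, since
$$X=O(\lambda^3\gamma+\lambda^9\sqrt T),\qquad \gamma=O\big(\mu(d+\delta)+\lambda^3\sqrt{(1+K/M)T}\big).$$
We may assume $\lambda m\le T$, as otherwise $X/8\ge T$.

*Step 1: the good event.* Let $\mathcal P$ consist of all randomness except the internal coins of the copies of Ladder. It includes the shifts, the choices of moves and slots, the actions played in Explore moves, and the coins of dishonest agents. It determines all reports, epochs, classes and scores, and it is independent of the coins of Ladder. Let $q_t^k$ be the law of the action of $v$ in round $t$, given the past and given that $v$ chooses Explore$(k)$.

Consider the following statements about $\mathcal P$, for all $k$, $i$ and $\mathcal I$.

**(a)** A majority of the seats on the panel of $i$ are held by honest members.

**(b)** For each honest $u$ on that panel, add up $\ell_t(i,u)$ over the rounds of $\mathcal I$ in which $u$ chooses Explore$(k)$ and draws the slot of $i$. Multiplied by $m/\theta$, this sum is within $12\sqrt{\lambda mT}/\theta$ of $\pi_k\sum_{\mathcal I}\ell_t(i,u)$.

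**(c)** The sum of $\ell_t(i)$ over the rounds of $\mathcal I$ in which $v$ chooses Follow$(k)$ is within $\gamma$ of $\pi_k\sum_{\mathcal I}\ell_t(i)$.

**(d)** The loss of $v$ in its Explore$(k)$ rounds in $\mathcal I$ is at most $\theta\pi_k\sum_{\mathcal I}\langle q_t^k,\ell_t\rangle+\gamma$.

The seats of a panel are independent and uniform. By Hoeffding's inequality, (a) fails with probability at most $Ke^{-\kappa/18}\le1/(8T)$.

Given the shifts, the sum in (b) has independent terms in $[0,1]$ with total variance at most $T/m$. By Bernstein's inequality, it deviates from its mean by more than $4\sqrt{\lambda T/m}+8\lambda\le12\sqrt{\lambda T/m}$ with probability at most $2e^{-8\lambda}$. There are at most $\kappa\lambda KT^2\le e^{4\lambda}$ such sums.

By (2), each instance of (c) or (d) fails with probability at most $2e^{-2\lambda^2}$, and there are at most $e^{3\lambda}$ instances.

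So (a)–(d) hold with probability at least $1-1/T$, and their failure contributes at most $1$ to $\mathbb EY$. From now on we condition on a value of $\mathcal P$ for which they hold.

*Step 2: the scores are accurate.* Fix an epoch, consisting of rounds $a,\dots,b$. Define
$$L_t(i)=\sum_{a\le s<t}\ell_s(i),\qquad L_t^*=\min_iL_t(i),\qquad\Gamma_t(i)=L_t(i)-L_t^* .$$
Then $\Gamma_t\ge0$, $\Gamma_a=0$, and $|\Gamma_{t+1}(i)-\Gamma_t(i)|\le1$.

Every score computed for this epoch, including those in the update that ends it, satisfies
$$\pi_k\,|S_t^k(i)-L_t(i)|\le\gamma.\tag{11}$$
This is trivial for $t=a$. For $t>a$, the score is computed only if $i\in A_s^k$ for all $a\le s<t$, so honest members have reported all the samples counted in (b). Replacing their losses by those of $v$ changes the sum over an interval by at most $2\delta$. Omitting the last $d$ rounds changes it by at most $d$. Since $\pi_k\le\mu$, every honest seat's estimate satisfies (11). By (a), so does the median.

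*Step 3: the classes reflect the true gaps.* We show by induction on $t\in[a,b]$ that an action $i$ of class $k$ in round $t$ satisfies
$$\Gamma_t(i)\le\tfrac32x_k,\qquad\text{and}\qquad\Gamma_t(i)\ge x_k/8\ \text{ if }k\ge2.\tag{12}$$
This is clear for $t=a$. Suppose that it holds in round $t-1$. Since $x_k/8>1$,
$$\text{every minimizer of }L_t\text{ has class }1\text{ in round }t-1.\tag{13}$$
By (11), a score at scale $k$ has error at most $x_k/32$. With (13), this shows that the update at the start of round $t$ satisfies
$$|g_t(i)-\Gamma_t(i)|\le x_{k(i)}/16.\tag{14}$$

Suppose that the epoch continues. An action that stays in class $k$ has $\Gamma_t(i)\le\frac{17}{16}x_k$, where for $k=\lambda$ we use $x_\lambda\ge T$. If $k\ge2$, it has not recovered, so $\Gamma_t(i)\ge\frac3{16}x_k$. An action that moves from class $k-1$ to class $k$ has
$$\tfrac{15}{32}x_k\le\Gamma_t(i)\le\tfrac32x_{k-1}+1\le x_k.\tag{15}$$
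This proves (12). The same argument gives (13) at $t=b+1$, and gives (14) at $t=b+1$ if the epoch ends by a recovery.

*Step 4: the cost of exploring.* Fix $k$ and write $q_t=q_t^k$. Summation by parts gives
$$\sum_{t=a}^b\langle q_t,\ell_t\rangle-L_{b+1}^*=\langle q_b,\Gamma_{b+1}\rangle+\sum_{t=a+1}^b\langle q_{t-1}-q_t,\Gamma_t\rangle .$$
The distribution $q_t$ puts mass $1/m$ on each action of $A_t^k$ that occupies a slot, and spreads the rest uniformly over $A_t^k$. As $A_t^k$ shrinks, the probability of each remaining action can only grow. So only actions in $A_{t-1}^k\setminus A_t^k$ contribute positively to the last sum. Their $q_{t-1}$-mass, summed over the epoch, is at most
$$1+\sum_t\frac{|A_{t-1}^k\setminus A_t^k|}{|A_{t-1}^k|}\le1+\ln K .$$
By (12), $\Gamma_t\le2x_k$ on $A_{t-1}^k$. Hence
$$\sum_{t=a}^b\langle q_t,\ell_t\rangle-L_{b+1}^*\le2x_k(2+\ln K)\le2\lambda x_k.$$
By (d), the loss of Explore$(k)$ in the epoch is at most
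$$\theta\pi_kL_{b+1}^*+2\theta\lambda X+F.\tag{16}$$

*Step 5: the cost of following.* Given $\mathcal P$, the $k$-th copy of Ladder faces a fixed loss sequence, namely the losses of the Follow$(k)$ rounds of $v$, and a fixed leaderboard. By (11) and (c), this leaderboard is $2\gamma$-accurate.

Let $\mathcal I$ be a subinterval of the epoch, and suppose that $i\in A_t^k$ throughout $\mathcal I$. By Theorem 3 and (c), the expected loss of Follow$(k)$ on $\mathcal I$ is at most
$$\pi_k\sum_{t\in\mathcal I}\ell_t(i)+2F.\tag{17}$$
By (13), this applies to the whole epoch and a minimizer of $L_{b+1}$. It gives the bound $\pi_kL_{b+1}^*+2F$.

Suppose now that the epoch ends because an action $i$ of class $k$ recovers. Let $\tau$ be its first round in that class. By (15) and (14),
$$\Gamma_\tau(i)\ge\tfrac{15}{32}x_k,\qquad\Gamma_{b+1}(i)\le\tfrac{10}{32}x_k .$$
Apply (17) on $[a,\tau-1]$ with a minimizer of $L_\tau$, and on $[\tau,b]$ with $i$. For this $k$, the expected loss of Follow$(k)$ in the epoch is at most
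$$\pi_k\big(L_{b+1}^*+\Gamma_{b+1}(i)-\Gamma_\tau(i)\big)+4F\le\pi_kL_{b+1}^*+4F-X/8.\tag{18}$$

*Step 6: summing over epochs.* Recall that $(1+\theta)\sum_k\pi_k=\mu$, and observe that
$$(3\lambda+2)F+2\theta\lambda^2X\le X/16+X/16=X/8 .$$
Adding (16) and the bounds of Step 5 over $k$, the expected loss in any epoch is at most $\mu L_{b+1}^*+X/8$. If the epoch ends by a recovery, (18) improves this to $\mu L_{b+1}^*$. Every epoch but the last ends by a recovery. Moreover, the sum of $L_{b+1}^*$ over the epochs is at most $\min_i\sum_{t\le T}\ell_t(i)$. This proves (10). ∎

## Appendix C. Proofs from Section 5

### Proof of Theorem 5, upper bound

*The committees.* Let $r(v)\le\Phi(v)$ be a radius attaining $\Phi(v)$. Go through the agents in order of nondecreasing $\Phi$. Make $v$ a *center* unless an earlier center lies within $\Delta$-distance $2\Phi(v)$ of it. The committee of a center $c$ is $B(c,r(c))$. This construction has three properties.

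1. Every $v$ has a center $c(v)$ with $\Phi(c(v))\le\Phi(v)$ and $\Delta(v,c(v))\le2\Phi(v)$.
2. The committees are disjoint. Indeed, if a center $c'$ precedes a center $c$, then $\Delta(c,c')>2\Phi(c)\ge r(c)+r(c')$.
3. Every member $u$ of the committee of $c$ has $\Phi(u)\ge\Phi(c)/2$. Otherwise $c(u)$ precedes $c$ and $\Delta(c,c(u))\le r(c)+2\Phi(u)<2\Phi(c)$, so $c$ would not be a center.

*The algorithm.* The committee of $c$ runs $\lambda$ separate instances of Ladder-Coop. Instance $h\in\{1,\dots,\lambda\}$ has parameters
$$\mu=2^{-h},\qquad\delta=3\cdot2^h\Phi(c),\qquad d=\lfloor\delta\rfloor .$$
In each round, a member acts for instance $h$ with probability $2^{-h}$ and is idle in the other instances. With the remaining probability $2^{-\lambda}\le1/T$ it plays arbitrarily. Each instance, viewed alone, then runs exactly as in Section 4.

Let $v$ belong to no committee. If $\Phi(v)>T$, it plays arbitrarily. Otherwise it listens to the committee of $c=c(v)$, in the instance $h$ with $2^{h-1}\Phi(c)\le\Phi(v)<2^h\Phi(c)$. Such an $h\le\lambda$ exists because $1\le\Phi(c)\le\Phi(v)\le T$. In idle rounds, $v$ plays a fresh draw from $f_t(v)$ and makes no use of the observed loss. Its action therefore has law $f_t(v)$ in every round.

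*The regret.* Any two members are within $\Delta$-distance $2\Phi(c)\le\delta$. A listener $v$ is within $2\Phi(v)+\Phi(c)\le\delta$ of every member. Since $\Delta$ bounds both hops and discrepancy, Theorem 4 applies. The committee size $M$ satisfies $\sqrt{(1+K/M)T}\le\Phi(c)$, so the bound for instance $h$ is $O(\lambda^92^h\Phi(c))$.

A listener $v$ thus has regret $O(\lambda^9\Phi(v))$. By property 3, a member $u$ has regret at most
$$1+\sum_{h=1}^\lambda2^{-h}\,O\big(\lambda^92^h\Phi(c)\big)=O\big(\lambda^{10}\Phi(u)\big).$$
Regret never exceeds $T$, which completes the proof. ∎

### Proof of Theorem 5, lower bound

Let $R=\min\{T,\Phi(v)\}$.

*Case 1: $R\le20\sqrt{T\ln K}$.* We use the standard full-information construction, with the same losses for all agents. Let $b=\min\{T,\lfloor\log_2K\rfloor\}$, and form $b$ blocks of $\lfloor T/b\rfloor$ rounds. Leftover rounds have loss $0$. Assign vectors $\sigma(i)\in\{-1,1\}^b$ to the actions so that every vector occurs. In round $t$ of block $k$, action $i$ has loss $(1+\sigma_k(i)\xi_t)/2$, where the $\xi_t$ are independent fair signs.

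A sum of $l$ fair signs has expected absolute value at least $\sqrt{l/2}$. So every learner has expected regret at least
$$\frac b2\sqrt{\lfloor T/b\rfloor/2}\ge\frac{\sqrt{bT}}4\ge\frac R{120}.$$

*Case 2: $R>20\sqrt{T\ln K}$.* Let $r=R/2$ and $M=|B(v,r)|$. The definition of $\Phi$ gives $R^2/4\le T+KT/M$. Since $T\le R^2/8$, we get $M/K\le8T/R^2$.

Let $\zeta=R/(16T)\le1/16$, and draw $i^*$ uniformly from $A$. Draw independent signs $\xi_t(i)$, with mean $-\zeta$ for $i=i^*$ and mean $0$ otherwise. Set
$$\ell_t(i,u)=\frac{1+\varphi(u)\xi_t(i)}2,\qquad\varphi(u)=\max\Big\{0,\,1-\frac{\Delta(u,v)}r\Big\}.$$
The function $\varphi$ is $(1/r)$-Lipschitz for $\Delta$. So the losses are $\Delta$-compatible on the event $\mathcal E$ that $|\sum_{s\le t}\xi_s(i)|\le R$ for all $i$ and $t$. The drift of each of these sums is at most $R/16$. By Hoeffding's maximal inequality,
$$p:=\mathbb P(\mathcal E^c)\le2Ke^{-R^2/(8T)}\le2K^{-49}\le2^{-48}.$$

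Agents outside $B(v,r)$ always observe $1/2$, so the whole network learns at most $M$ signs per round. Let $P_i$ be the law of the network's history given $i^*=i$, and let $P_0$ be its law when all signs are fair. By the chain rule, each round in which $\xi_t(i)$ is revealed contributes $-\frac12\ln(1-\zeta^2)\le\zeta^2$ to $\mathrm{KL}(P_0\|P_i)$. Hence
$$\frac1K\sum_i\mathrm{KL}(P_0\|P_i)\le\frac{\zeta^2MT}K\le\frac1{32}.$$
By the inequalities of Pinsker and Jensen, the expected fraction of rounds in which $v$ plays $i^*$ is at most $1/K+1/8\le5/8$. Therefore
$$Z=\sum_t\big(\ell_t(I_t(v),v)-\ell_t(i^*,v)\big)\quad\text{satisfies}\quad\mathbb EZ\ge\frac\zeta2\cdot\frac{3T}8=\frac{3R}{256}.$$

Given $i^*$, the variable $Z$ is the sum of a drift of at most $R/32$ and a martingale of variance at most $T$. By the Cauchy–Schwarz inequality,
$$\mathbb E[Z\,\mathbb 1_{\mathcal E^c}]\le pR/32+\sqrt{pT}\le2\sqrt p\,R.$$
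Thus $\mathbb E[Z\,\mathbb 1_{\mathcal E}]\ge R/100$. Some realization of the losses in $\mathcal E$ therefore has $R_T(v)\ge R/100$. ∎

### Proof of Corollary 6

Apply Theorem 5 with $\Delta(u,v)=\mathrm{dist}_G(u,v)+\delta$ for $u\ne v$. Since $B(v,d+\delta)\supseteq N_{\le d}(v)$, this gives (1). The average bound follows from Jensen's inequality and the Caro–Wei inequality $\sum_v1/|N_{\le d}(v)|\le\alpha_{\le d}$. ∎

### Proof of Corollary 7

The assumption is equivalent to compatibility with $\Delta=\delta\cdot\mathrm{dist}_G$. On a connected graph, $|B(v,r)|\ge\min\{N,1+\lfloor r/\delta\rfloor\}$. On a path, we also have $|B(v,r)|\le\min\{N,1+2r/\delta\}$.

Let $r_0=(\delta KT)^{1/3}$, so that $r_0\ge\delta$ and $\sqrt{KT\delta/r_0}=r_0$. Choosing $r=r_0$ shows that $\Phi(v)=O(\sqrt{(1+K/N)T}+r_0)$. On a path, every $r\le r_0$ has $\sqrt{KT/|B(v,r)|}\ge r_0/\sqrt3$, and $\Phi(v)\ge\sqrt{(1+K/N)T}$ always holds. So this estimate of $\Phi(v)$ is tight on a path, and both statements follow from Theorem 5. ∎
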